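# How far the k'th root rule for partially dependent sums extends to exact tail probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p$ be the probability that a sum of dependent real random variables reaches a given threshold, and let $q$ be the same probability for independent copies of the summands. For $k$ summands, Siegel showed that $p$ is at most the $k$'th root of the Chernoff-Hoeffding estimate for $q$, and that $p\le q^{1/k}$ can fail. We measure this failure.

For $k\ge2$ arbitrary summands, $p^k\le kq$, and the factor $k$ is optimal. If the summands are functions of independent inputs, each read exactly $k$ times, then the optimal factor is $k$ when the summands split into $k$ classes within which no input is shared, and is infinite otherwise. When $k+1$ classes suffice, the worst case of $p/q^{1/k}$ is $(1+\frac1k\log\frac1p)^{1-1/k}$, up to absolute constants. For all read-$k$ families, the ratio is at most polylogarithmic in $1/q$.

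AMS classifications: 60E15 Inequalities, 60F10 Large deviations, 05C15 Coloring of graphs and hypergraphs.

Key words: Chernoff bounds, read-$k$ families, decoupling, fractional chromatic number.

## Summary

Let $X=X_1+\cdots+X_n$ and $Y=Y_1+\cdots+Y_n$, where the $Y_v$ are independent and $Y_v$ has the law of $X_v$. For a real threshold $t$, put
$$p=Pr\{X\ge t\},\qquad q=Pr\{Y\ge t\}.$$
In each situation below, $k\ge 2$, and $p$ is known to be at most the $k$'th root of the Chernoff-Hoeffding estimate for $q$.

1) **Instance**: There are $k$ summands, with arbitrary dependencies.

   Question: By how much can $p$ exceed $q^{1/k}$?

2) **Instance**: The summands are functions of independent inputs, and each input is read by exactly $k$ of them.

   Question: Which reading patterns give $p=O(q^{1/k})$?

3) **Instance**: Each input is read at most $k$ times, and the summands split into $k+1$ classes within which no input is shared.

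   Question: What does the extra class cost?

4) **Instance**: The summands form any read-$k$ family, or have a dependency graph with fractional chromatic number $k$.

   Question: How bad can an example be when $n$ is unrestricted?

Our answers are as follows.

1) We have $p\le(kq)^{1/k}$, and the constant is optimal for every $k$ and every $p>0$. Thus the best constant in $p\le c\,q^{1/k}$ that is valid for all $k$ is $3^{1/3}$.

2) If the summands split into $k$ classes within which no input is shared, then $p^k\le kq$. For **every** other pattern, $p^k/q$ can grow as a power of $\log(1/q)$. In particular, the fractional chromatic number cannot replace the chromatic number in an exact tail comparison, whatever constant is allowed.

3) For each $p>0$, the supremum of $p/q^{1/k}$ is within absolute constant factors of
$$\Big(1+\frac1k\log\frac1p\Big)^{1-1/k}.$$

4) We have $p\le c_0\,(1+\log\frac1q)^{4+2/k}q^{1/k}$, with $c_0$ absolute.

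## 1.0 Background

The Chernoff-Hoeffding estimate for $q$ is
$$CH=\inf_{\lambda\ge0}e^{-\lambda t}\mathrm E[e^{\lambda Y}].$$
Refining a convexity argument of Hoeffding [Ho-63], Siegel [Si-95, Corollary 3] proved that
$$p\le CH^{1/k}\tag{1}$$
for $k$ arbitrary summands. This covers any family that splits into $k$ classes of independent variables.

Later work removed the need for such a partition. Janson [Ja-04] obtained bounds governed by the fractional chromatic number of a dependency graph. Gavinsky, Lovett, Saks and Srinivasan [GLSS-15] obtained bounds governed by the number of times an input is read. In both settings, (1) follows from inequalities of Hölder type [Fi-92], [PRW-15]. Saks, Srinivasan and Valieva [SSV-26] extend the read-$k$ bound to inputs with limited independence.

These bounds inherit the slack in the Chernoff-Hoeffding estimate. At a Gaussian deviation of $z$ standard deviations, $CH/q$ grows linearly in $z$. For heavy right tails, $CH=1$. It is therefore natural to ask for (1) with $q$ in place of $CH$. Siegel gave a counterexample to this [Si-95, Section 4], but did not determine how large the discrepancy can be.

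Two other lines of work are close. Tail decoupling inequalities, such as that of de la Peña and Montgomery-Smith [PM-95], compare exact probabilities but change the threshold by a constant factor. Bounds under arbitrary dependence, from Rüschendorf [Rü-82] to Louart and Tan [LT-26], are expressed through the individual marginals. Our comparisons keep the threshold fixed, use only the number $q$, and need no moment assumptions. They show that the partition, which is dispensable in (1), is decisive for exact probabilities.

### 1.1 Definitions and preliminary inequalities

Logarithms are natural, and $[n]=\{1,\dots,n\}$.

**Definition.** A *pattern* is a list $\mathcal S=(S_1,\dots,S_n)$ of nonempty subsets of $[m]$. A family $X_1,\dots,X_n$ *follows* $\mathcal S$ if there are independent inputs $Z_1,\dots,Z_m$ such that each $X_v$ is a real measurable function of $(Z_j)_{j\in S_v}$. The pattern is

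- *read-$k$* if each $j$ lies in at most $k$ of the sets;
- *$k$-regular* if each $j$ lies in exactly $k$ of the sets;
- *$c$-colorable* if $[n]$ splits into at most $c$ classes, with the sets in each class pairwise disjoint.

Replacing each color class by its sum changes neither $p$ nor $q$, since the members of a class are independent.

**Theorem** (Finner [Fi-92]). If nonnegative random variables $G_1,\dots,G_n$ follow a read-$k$ pattern, then
$$\mathrm E\Big[\prod_vG_v^{1/k}\Big]\le\prod_v\mathrm E[G_v]^{1/k}.$$

Pelekis, Ramon and Wang [PRW-15, Theorem 2.2] prove the same inequality for variables having a dependency graph with fractional chromatic number $k$. In either case,
$$\mathrm E\Big[\prod_vg_v(X_v)^{1/k}\Big]\le\prod_v\mathrm E[g_v(X_v)]^{1/k}\quad\text{for all Borel }g_v\ge0.\tag{2}$$
Taking $g_v(x)=e^{\lambda x}$ gives (1).

Sections 2 through 5 answer the four questions in order. Section 6 applies the answers to graphs. Two technical lemmas are proved in the Appendix.

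## 2. Arbitrary dependencies

The upper bound below comes from regrouping a sum and averaging, as in the divisible case of the Manickam-Miklós-Singhi problem (see [AHS-12]).

**Theorem 1.** Let $X_1,\dots,X_k$ be arbitrary real random variables, with $k\ge2$. Then
$$p^k\le kq.$$
For every $p_0\in(0,1]$, there are finitely valued examples with $p=p_0$ and $p^k/q$ arbitrarily close to $k$.

**Proof:** Take independent copies $(X_1^{(j)},\dots,X_k^{(j)})$ of the whole vector, indexed by $j$ modulo $k$. Each of the $k$ diagonal sums $\sum_vX_v^{(v+r)}$ has the law of $Y$. Together, the diagonals use every entry exactly once. So if all $k$ copies have sum at least $t$, then some diagonal has sum at least $t$. The union bound gives $p^k\le kq$.

For the examples, let a label $\xi$ take each value in $[N]$ with probability $p_0/N$, and be $0$ otherwise. When $\xi\ge1$, put
$$X_1=(k-1)k^\xi,\qquad X_2=\cdots=X_k=-k^\xi.$$
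When $\xi=0$, let every summand equal $-k^{N+1}$. With $t=0$, we have $p=p_0$.

In $Y$, the summands have independent labels. The sum is nonnegative exactly when no label is $0$ and no label exceeds the first. Hence
$$q=\Big(\frac{p_0}N\Big)^k\sum_{s=1}^Ns^{k-1}\le p_0^k\Big(\frac1k+\frac1N\Big).\qquad∎$$

## 3. Dependencies that admit no partition

Let $K(\mathcal S)$ be the least constant, possibly infinite, such that $p^k\le K(\mathcal S)\,q$ for all families following $\mathcal S$ and all thresholds.

**Theorem 2.** Let $\mathcal S$ be a $k$-regular pattern, with $k\ge2$. Then
$$K(\mathcal S)=\begin{cases}k,&\text{if $\mathcal S$ is $k$-colorable;}\\ \infty,&\text{otherwise.}\end{cases}$$
In the second case there are a constant $c=c(\mathcal S)>0$ and finitely valued examples following $\mathcal S$ for which $q>0$, $q\to0$, and
$$p^k\ge c\,\Big(\log\frac1q\Big)^{1/n}q.$$

The construction gives $X$ at least $N$ equally likely ways to reach $t$. It then makes $q$ essentially a count of the solutions to one linear equation. To keep up with $p^k$, that equation would need order $N^k$ solutions. For generic coefficients, only a $k$-coloring can supply so many. The count is related to Ruzsa's notion of the genus of an equation [Ru-93].

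**Proof:** If $\mathcal S$ is $k$-colorable, Theorem 1 applied to the class sums gives $K(\mathcal S)\le k$. For equality, place the example of Theorem 1 on the $k$ summands that read $Z_1$, and set the others to zero.

Now suppose that $\mathcal S$ is not $k$-colorable, so that $n\ge k+1$. Fix $N\ge2$, and put
$$R=N^{n-k+1},\qquad t=kmR.$$

*The weights.* For $s\in[N]$ and $j<m$, choose $w_j(s)$ independently and uniformly from $[R]$. Set
$$w_m(s)=mR-\sum_{j<m}w_j(s),$$
which is a positive integer. For a labeling $\sigma:[n]\to[N]$, let $d_j(s)$ be the number of $v$ with $j\in S_v$ and $\sigma(v)=s$. Regularity gives $\sum_sd_j(s)=k$. Therefore
$$W(\sigma):=\sum_v\sum_{j\in S_v}w_j(\sigma(v))=t+\sum_s\sum_{j<m}\big(d_j(s)-d_m(s)\big)w_j(s).\tag{3}$$

Call $\sigma$ *balanced* if, for each $s$, the number $d_j(s)$ does not depend on $j$. In a balanced labeling, every label in use has $d_j(s)\ge1$ for all $j$, because the sets $S_v$ are nonempty. So at most $k$ labels are used. If exactly $k$ were used, each would have $d_j(s)=1$ for all $j$, and $\sigma$ would be a $k$-coloring. Thus a balanced labeling uses at most $k-1$ labels, and there are at most $(k-1)^nN^{k-1}$ balanced labelings.

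If $\sigma$ is not balanced, some coefficient in (3) is nonzero. Then $W(\sigma)=t$ with probability at most $1/R$. The expected number of unbalanced solutions is therefore at most $N^n/R=N^{k-1}$. Fix weights for which
$$\#\{\sigma:W(\sigma)=t\}\le\big((k-1)^n+1\big)N^{k-1}.\tag{4}$$

*The family.* Put $\rho=N^{-n}$. Let $Z_j=s$ with probability $\rho^{w_j(s)}$ for $s\in[N]$, and let $Z_j=0$ otherwise. This is possible since $N\rho\le1$. Say that summand $v$ has label $s\in[N]$ if all of its inputs equal $s$. In that case put
$$X_v=\sum_{j\in S_v}w_j(s),$$
which is at most $mR$. If $v$ has no label, put $X_v=-nmR$.

For each $s$, all the inputs equal $s$ with probability $\rho^{mR}$, and then $X=t$. Hence
$$p^k\ge N^k\rho^t.$$

In $Y$, the summands draw their labels independently. One missing label makes the sum negative. A complete labeling $\sigma$ has probability $\rho^{W(\sigma)}$ and gives $Y=W(\sigma)$. Since $W$ is integer valued, (4) yields
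$$\rho^t\le q\le\big((k-1)^n+1\big)N^{k-1}\rho^t+N^n\rho^{t+1}\le k^nN^{k-1}\rho^t.$$

Consequently $p^k/q\ge N/k^n$, which also shows that $q\to0$. Finally,
$$\log\frac1q\le kmRn\log N\le kmnN^n,$$
and this gives the stated rate. ∎

## 4.0 The price of one extra color

When $k+1$ colors suffice, the loss can be determined up to absolute constants, simultaneously in $k$ and $p$. Put
$$\Lambda(x)=1+\frac1k\log\frac1x,\qquad 0<x\le1.$$

**Theorem 3.** Let $k\ge2$.

1) For every $p_0\in(0,1]$, there are a finitely valued read-$k$ family of $k+1$ summands and a threshold with $p=p_0$ and
$$p\ge\tfrac18\,\Lambda(p)^{1-1/k}q^{1/k}.$$

2) If a family follows a $(k+1)$-colorable read-$k$ pattern and $p>0$, then
$$p\le10^4\,\Lambda(p)^{1-1/k}q^{1/k}.$$

**Proof of 1):** If $p_0>4^{-k}$, then $\Lambda(p_0)<3$. Take $X_0=0$, let $X_1=\cdots=X_k$ be one Bernoulli trial with mean $p_0$, and set $t=k$. Then $p=q^{1/k}$, which suffices.

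Otherwise, let $N\ge1$ be the largest integer with $N2^{-k(N+1)}\ge p_0$, and put $\alpha=p_0/N$. Take independent inputs $Z_0,\dots,Z_k$ with
$$Pr\{Z_0=s\}=\alpha2^{ks},\qquad Pr\{Z_j=s\}=2^{-s}\quad(j\ge1),$$
for $s\in[N]$, and with the remaining mass at $0$. Summand $v\in\{0,\dots,k\}$ reads every input except $Z_v$. It has label $s\in[N]$ if all of its inputs equal $s$, and its value is then
$$X_0=k(k+1)^s,\qquad X_v=-(k+1)^s\quad(v\ge1).$$
A summand without a label equals $-(k+1)^{N+1}$. Set $t=0$. The sum is nonnegative exactly when all summands have labels and no label exceeds that of summand $0$.

Any two summands share an input. So $X\ge0$ exactly when all the inputs have a common value in $[N]$, and $p=N\alpha=p_0$.

Summand $0$ has label $s$ with probability $2^{-ks}$. Each other summand has label $s$ with probability $\alpha2^s$. Hence
$$q=\sum_{s=1}^N2^{-ks}\Big(\sum_{r=1}^s\alpha2^r\Big)^k\le N(2\alpha)^k,$$
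and $p/q^{1/k}\ge\frac12N^{1-1/k}$. The maximality of $N$ gives $p_0>2^{-k(N+2)}$. Thus $\Lambda(p_0)\le1+(N+2)\log2\le4N$, and the claim follows. ∎

### 4.1 The matching upper bound

We need a weak-type form of the Loomis-Whitney inequality.

**Lemma 1.** Let $k\ge2$, and let $Z_0,\dots,Z_k$ be independent. For $v=0,\dots,k$, let $U_v$ be a function of $(Z_j)_{j\ne v}$ that is uniform on $(0,1)$. Then for $0<\epsilon\le1$,
$$Pr\Big\{\prod_{v=0}^kU_v\le\epsilon^k\Big\}\le220\,\Lambda(\epsilon)\,\epsilon.$$

**Proof:** See Appendix A.1. ∎

**Proof of Theorem 3, part 2):** Replace the color classes by their sums $X_0,\dots,X_k$. Every input is missed by some class. So the inputs can be bundled into independent $Z_0,\dots,Z_k$ such that $X_v$ does not read $Z_v$.

Write $X_v=\psi_v(U_v)$ almost surely, with $\psi_v$ nonincreasing and $U_v$ uniform on $(0,1)$. The usual quantile construction makes $U_v$ a function of $X_v$ and one fresh random number. We append that number to an input other than $Z_v$, so that Lemma 1 applies.

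The set
$$\Gamma=\Big\{u\in(0,1)^{k+1}:\sum_v\psi_v(u_v)\ge t\Big\}$$
has volume $q$ and is closed under decreasing coordinates. Also $p=Pr\{U\in\Gamma\}$.

For a vector $i$ of nonnegative integers, let
$$Q_i=\prod_v(2^{-i_v-1},2^{-i_v}],\qquad |i|=\sum_vi_v.$$
Let $I$ be the set of $i$ for which $Q_i$ contains a point $u\in\Gamma$ with $\prod_vu_v>\epsilon^k$. The cells $Q_{i+(1,\dots,1)}$, for $i\in I$, are disjoint and lie in $\Gamma$. Hence
$$\sum_{i\in I}2^{-|i|}\le4^{k+1}q.$$
For $i\in I$ we have $2^{-|i|}>\epsilon^k$. Finner's inequality then gives
$$Pr\{U\in Q_i\}\le2^{-|i|/k}\le2^{-|i|}\epsilon^{1-k}.$$
Summing over $I$ and using Lemma 1, we get
$$p\le4^{k+1}\epsilon^{1-k}q+220\,\Lambda(\epsilon)\,\epsilon.\tag{5}$$

Choose $\epsilon=p/(2200\Lambda(p))$. Then
$$\Lambda(\epsilon)\le\Lambda(p)+\tfrac12\log(2200\Lambda(p))\le5\Lambda(p),$$
so the last term in (5) is at most $p/2$. It follows that
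$$p^k\le2\cdot4^{k+1}\big(2200\Lambda(p)\big)^{k-1}q\le10^{4k}\Lambda(p)^{k-1}q.\qquad∎$$

## 5. A ceiling for all such examples

One might hope to combine many copies of these examples so that their losses multiply and the exponent $1/k$ itself fails. The next theorem rules this out.

**Theorem 4.** There is an absolute constant $c_0$ with the following property. If $X_1,\dots,X_n$ satisfy (2) for a real $k\ge1$, then
$$p\le c_0\Big(1+\log\frac1q\Big)^{4+2/k}q^{1/k},$$
where the right side is read as $0$ when $q=0$.

The proof replaces the $Y_v$ by the $X_v$ in random order, and keeps only a rounded record of the partial sum. Rounding partial sums by probability levels is familiar from work on halfspaces [MZ-13]. Our treatment of the rounding error is a chaining argument with relative entropy, in the spirit of [AAV-18].

*Reductions.* We may assume that the $X_v$ are finitely valued. Indeed, round each up to a multiple of $2^{-N}$ and clip it to $[-N,N]$. This preserves (2). At every sample point, the modified values converge to the original ones and are eventually no smaller. So both tail probabilities converge as $N\to\infty$.

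We may also assume $p>0$, which now implies $q>0$. Put
$$L=\log(1/p),\qquad \ell=\log(1/q).$$
If $\ell<kL$, then $p<q^{1/k}$. If $\ell<k$, then $q^{1/k}>1/e$. So we assume from now on that
$$\ell\ge kL,\qquad\ell\ge k.\tag{6}$$

*Notation.* Let $\mu_v$ be the law of $X_v$. For a probability density $f$ with respect to $\mu_v$, or to a product of these laws, let $D(f)$ be the integral of $f\log f$. The following standard consequence of (2) plays the role that Shearer's lemma has in [GLSS-15].

**Lemma 2.** Let $\mathcal E$ be an event of positive probability, and let $f_v$ be the density of the law of $X_v$ given $\mathcal E$. Then
$$\sum_vD(f_v)\le k\log\frac1{Pr\{\mathcal E\}}.$$

**Proof:** By (2) and Jensen's inequality,
$$1\ge Pr\{\mathcal E\}\,\mathrm E\Big[\prod_vf_v(X_v)^{1/k}\,\Big|\,\mathcal E\Big]\ge Pr\{\mathcal E\}\exp\Big(\frac1k\sum_vD(f_v)\Big).\qquad∎$$

Let $\mathrm E^*$ denote expectation given $X\ge t$. For $B\subseteq[n]$, let $X_B$ and $Y_B$ be the sums over $B$. Conditionally on $X\ge t$, use auxiliary randomness to write
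$$X_B=s_B(U_B),$$
where $U_B$ is uniform on $(0,1)$ and $s_B$ is a nondecreasing step function on $(0,1]$. For an integer $J\ge0$, the rounded record is $\theta_{B,J}=\lceil2^JU_B\rceil$.

Let $d_v(B,J)$ be the $\mathrm E^*$-average of $D(f)$, where $f$ is the density of $X_v$ given $X\ge t$ and $\theta_{B,J}$. By convexity, further conditioning can only increase this average. Apply Lemma 2 to each value of the pair $(\theta_{B,J},\theta_{B',J})$, and average. The pair has entropy at most $2J\log2$, so for any $B$ and $B'$,
$$\sum_v\max\big(d_v(B,J),d_v(B',J)\big)\le k(L+2J\log2).\tag{7}$$

**Lemma 3.** Assume (2) and (6). Let $B,C\subseteq[n]$ be disjoint, and let $F:\mathbb R\to[1,e^\ell]$ be nondecreasing. For $v\in C$, put
$$\lambda_v(s,x)=\frac{\mathrm E[F(s+x+Y_{C\setminus\{v\}})]}{\mathrm E[F(s+Y_C)]}.$$
Then for every integer $J\ge0$,
$$\sum_{v\in C}\mathrm E^*[\log\lambda_v(X_B,X_v)]\le\sum_{v\in C}d_v(B,J)+2^{-J}\big(6\ell^2+4k\ell(J+2)\big).$$

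**Proof:** See Appendix A.2. ∎

**Proof of Theorem 4:** For $A\subseteq[n]$, let
$$F_A(s)=\min\big(e^\ell,\,1/Pr\{Y_A\ge s\}\big).$$
Since $Pr\{F_A(Y_A)>y\}\le1/y$, we have
$$\mathrm E[F_A(Y_A)]\le1+\ell.\tag{8}$$
Let $A'$ be the complement of $A$. If $s+s'\ge t$, then $Pr\{Y_A\ge s\}Pr\{Y_{A'}\ge s'\}\le q$. Hence
$$F_A(X_A)F_{A'}(X_{A'})\ge e^\ell\quad\text{whenever }X\ge t.\tag{9}$$
For $B\subseteq A$, define
$$\Psi(A,B)=\mathrm E^*\Big[\log\mathrm E_Y[F_A(X_B+Y_{A\setminus B})]\Big],$$
where the inner expectation is over $Y$ alone.

Independently of everything above, assign each $v$ to $A$ or $A'$ by a fair coin, and mark each $v$ with probability $r$. Let $B$ and $B'$ be the marked parts of $A$ and $A'$. Put $\phi(r)=2\mathrm E[\Psi(A,B)]$, which is a polynomial in $r$. By (8), (9) and the symmetry between $A$ and $A'$,
$$\phi(0)\le2\log(1+\ell),\qquad\phi(1)\ge\ell.\tag{10}$$
Differentiating in the marking probabilities gives, for $r<1$,
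$$\phi'(r)=\frac2{1-r}\,\mathrm E\Big[\sum_{v\in A\setminus B}\big(\Psi(A,B\cup\{v\})-\Psi(A,B)\big)\Big].$$
The inner sum is the left side of Lemma 3, with $F=F_A$ and $C=A\setminus B$.

The events $v\in A\setminus B$ and $v\in A'$ have probabilities $(1-r)/2$ and $1/2$. The set $B$ has the same conditional law given either event. Using symmetry and then (7),
$$\begin{aligned}
\frac2{1-r}\mathrm E\Big[\sum_{v\in A\setminus B}d_v(B,J)\Big]
&=\mathrm E\Big[\sum_{v\in A'}d_v(B,J)+\sum_{v\in A}d_v(B',J)\Big]\\
&\le k(L+2J\log2).
\end{aligned}$$
Take $J=J(r)=\lceil\log_2(\ell^2/(1-r))\rceil$. Lemma 3 then gives
$$\phi'(r)\le kL+2kJ\log2+12+8k(J+2)/\ell.$$
Now $\int_0^1J\log2\,dr\le2\log\ell+2$, and so $\int_0^1(J+2)\,dr\le3\log\ell+5\le5\ell$. Integrating and using (10), we get
$$\ell\le kL+(4k+2)\log(1+\ell)+56k.$$
This is the theorem, with the unoptimized constant $c_0=e^{56}$. ∎

## 6. Applications

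Let $G$ be a finite simple graph with independent inputs at its vertices. An *edge sum* on $G$ is
$$X=\sum_{uv\in E(G)}f_{uv}(Z_u,Z_v).$$
The colorings of its pattern are the proper edge colorings of $G$.

**Corollary 1.** Let $G$ have maximum degree $k\ge2$. Every edge sum on $G$ with $p>0$ satisfies
$$p\le10^4\Lambda(p)^{1-1/k}q^{1/k}.$$
If $G$ is $k$-edge-colorable, then $p^k\le kq$. If $G$ is $k$-regular and not $k$-edge-colorable, then $p^k/q$ is unbounded over edge sums on $G$.

**Proof:** By Vizing's theorem [Vi-64], $k+1$ colors always suffice. Apply Theorems 3, 1 and 2, respectively. ∎

It is NP-complete to decide whether a cubic graph is 3-edge-colorable [Ho-81]. So it is NP-complete to decide whether its edge sums satisfy $p^3=O(q)$.

By Tait's classical equivalence, the Four Color Theorem says that every bridgeless planar cubic graph is 3-edge-colorable. The Four Color Theorem is therefore equivalent to the statement that
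$$Pr\{X\ge t\}^3\le3\,Pr\{Y\ge t\}$$
for every edge sum on every such graph and every $t$.

We can also see that Janson's fractional exponent does not carry over to exact probabilities with any constant.

**Corollary 2.** There is a graph on 15 vertices with fractional chromatic number 3 that is a dependency graph for examples with $q\to0$ and
$$p\ge c\,\Big(\log\frac1q\Big)^{1/45}q^{1/3},$$
where $c>0$ is absolute.

**Proof:** The line graph of the Petersen graph is a dependency graph for the terms of any edge sum on the Petersen graph. The six perfect matchings of the Petersen graph cover each edge twice, and the three edges at a vertex are pairwise adjacent. So the line graph has fractional chromatic number 3. The Petersen graph is not 3-edge-colorable, and Theorem 2 applies with $k=3$ and $n=15$. ∎

## 7. Conclusions

For $k$ summands, Siegel's rule holds for exact probabilities after multiplication by $k^{1/k}$, and no smaller factor works. Among $k$-regular patterns, a constant factor suffices precisely when his partition into $k$ classes exists. One additional class costs a factor of order $\Lambda(p)^{1-1/k}$ in the worst case.

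We have not determined the best power of the logarithm for read-$k$ patterns that need many colors. Theorems 3 and 4 place it between $1-1/k$ and $4+2/k$. Our extremal examples can be rescaled to take values in $[0,1]$, but they use many distinct values, so they do not settle the corresponding questions for Bernoulli summands.

## Appendix. Two proofs

### A.1. Proof of Lemma 1

Put $T_v=\max(U_v/\epsilon,1)$ and $M=e^{k+1}/\epsilon$. Each variable $\log(\epsilon T_v/U_v)$ is nonnegative and has mean $\epsilon$. By Markov's inequality, their sum exceeds $k+1$ with probability at most $\epsilon$. Outside that event, $\prod_vU_v\le\epsilon^k$ implies $\prod_vT_v\le M$.

Let
$$\delta=1/\Lambda(\epsilon),\qquad f_v=T_v^{-1-\delta},\qquad G=\prod_{v=1}^kf_v.$$
Since $T_0\ge1$, the inequality $\prod_{v=0}^kT_v\le M$ implies $G\ge T_0M^{-1-\delta}$. Also,
$$\mathrm E[f_v]\le\epsilon+\epsilon\int_1^\infty x^{-1-\delta}dx\le2\Lambda(\epsilon)\epsilon.$$

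Condition on $Z_0$, and put $h=\prod_{v=1}^k\mathrm E[f_v\mid Z_0]$. Each remaining input is read by at most $k-1$ of $f_1,\dots,f_k$. Finner's inequality gives
$$\mathrm E[G^{1/(k-1)}\mid Z_0]\le h^{1/(k-1)}.$$
The variable $T_0$ is independent of $Z_0$, and $Pr\{T_0\le y/\epsilon\}\le y$ for $y>0$. Split according to whether $T_0\le y/\epsilon$, and apply Markov's inequality in the other case. This gives
$$Pr\{G\ge T_0M^{-1-\delta}\mid Z_0\}\le y+\Big(\frac{h\epsilon M^{1+\delta}}y\Big)^{1/(k-1)}.$$
For $y=(h\epsilon M^{1+\delta})^{1/k}$, the right side equals $2y$.

Hölder's inequality gives $\mathrm E[h^{1/k}]\le2\Lambda(\epsilon)\epsilon$. Since $\delta\le1$ and $k\ge2$,
$$(\epsilon M^{1+\delta})^{1/k}=\epsilon^{-\delta/k}e^{(k+1)(1+\delta)/k}\le e\cdot e^3.$$
The probability in the lemma is therefore at most
$$\epsilon+4e^4\Lambda(\epsilon)\epsilon\le220\Lambda(\epsilon)\epsilon.\qquad∎$$

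### A.2. Proof of Lemma 3

Put $\Phi(s)=\mathrm E[F(s+Y_C)]$, which is nondecreasing with values in $[1,e^\ell]$. Each $\lambda_v(s,\cdot)$ is a probability density with respect to $\mu_v$, and $|\log\lambda_v|\le\ell$.

*One rounding step.* Let $s'\le s$ and $\gamma=\log(\Phi(s)/\Phi(s'))$. We claim that for any probability densities $\pi_v$,
$$\sum_{v\in C}\int\pi_v\log\frac{\lambda_v(s',\cdot)}{\lambda_v(s,\cdot)}\,d\mu_v\le2\gamma\Big(\sum_{v\in C}D(\pi_v)+\ell+\log\frac1\gamma\Big).\tag{11}$$
If $\gamma=0$, then $F(s+Y_C)=F(s'+Y_C)$ almost surely, so the left side vanishes. We read the right side as zero in this case.

Suppose $\gamma>0$. Then
$$\tau(y)=\frac{F(s+\sum_{v\in C}y_v)-F(s'+\sum_{v\in C}y_v)}{\Phi(s)-\Phi(s')}$$
is a probability density with respect to $\prod_{v\in C}\mu_v$. Its denominator is at least $e^\gamma-1\ge\gamma$, so $\tau\le e^\ell/\gamma$. Let $\tau_v$ be its marginal densities. Relative entropy with respect to a product measure is superadditive, so
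$$\sum_{v\in C}D(\tau_v)\le D(\tau)\le\ell+\log(1/\gamma).\tag{12}$$

For $\Phi(s')\le z\le\Phi(s)$, consider the positive densities
$$h_v^z=\frac{\Phi(s')\lambda_v(s',\cdot)+(z-\Phi(s'))\tau_v}{z}.$$
They run from $\lambda_v(s',\cdot)$ to $\lambda_v(s,\cdot)$. Differentiating $\log h_v^z$ in $z$ shows that
$$\log\frac{\lambda_v(s',\cdot)}{\lambda_v(s,\cdot)}=\int_{\Phi(s')}^{\Phi(s)}\Big(1-\frac{\tau_v}{h_v^z}\Big)\frac{dz}z.\tag{13}$$

Let $b=\int\sqrt{\pi_v\tau_v}\,d\mu_v$. Since $h_v^z$ integrates to $1$, the Cauchy-Schwarz inequality gives $\int\pi_v\tau_v/h_v^z\,d\mu_v\ge b^2$. Hence
$$\int\pi_v\Big(1-\frac{\tau_v}{h_v^z}\Big)d\mu_v\le2(1-b)=\|\sqrt{\pi_v}-\sqrt{\tau_v}\|_2^2\le2D(\pi_v)+2D(\tau_v).$$
The last step uses the triangle inequality and the standard Hellinger bound $\|\sqrt f-1\|_2^2\le D(f)$. Combining this with (12) and (13) proves (11).

*Chaining.* Write $\theta_j=\theta_{B,j}$ and $s_j=s_B(2^{-j}\theta_j)$. Then $s_j\ge s_{j+1}$, and almost surely $s_j=X_B$ for all large $j$. By bounded convergence, the left side of the lemma equals
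$$\sum_{v\in C}\mathrm E^*[\log\lambda_v(s_J,X_v)]+\sum_{j\ge J}\Delta_j,\qquad\text{where }\Delta_j=\sum_{v\in C}\mathrm E^*\Big[\log\frac{\lambda_v(s_{j+1},X_v)}{\lambda_v(s_j,X_v)}\Big].$$
The density $\lambda_v(s_J,\cdot)$ is determined by $\theta_J$. By Gibbs' inequality, the first sum is at most $\sum_{v\in C}d_v(B,J)$.

To bound $\Delta_j$, put $a=2^{-j-1}$. Each of the $1/a$ events $\{X\ge t,\ \theta_{j+1}=i\}$ has probability $pa$ and determines both $s_j$ and $s_{j+1}$. Apply (11) on this event, with $\pi_v$ the conditional density of $X_v$. Lemma 2 gives
$$\sum_vD(\pi_v)\le kL+k\log(1/a).$$
The corresponding value $\gamma_i$ is zero for even $i$. For odd $i$, it is
$$\gamma_i=\log\Phi\big(s_B((i+1)a)\big)-\log\Phi\big(s_B(ia)\big).$$
Thus $\sum_i\gamma_i\le\ell$. Since $\gamma\log(a/\gamma)\le a$, we also have
$$\sum_i\gamma_i\log(1/\gamma_i)\le\ell\log(1/a)+1.$$
Averaging over $i$ and using (6), we get
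$$\Delta_j\le2a\Big(\ell\big(kL+\ell+(k+1)\log\tfrac1a\big)+1\Big)\le2^{-j}\big(3\ell^2+2k\ell(j+1)\big).$$
The sum of these bounds over $j\ge J$ is $2^{-J}\big(6\ell^2+4k\ell(J+2)\big)$. ∎
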